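# Pumping a damped and unbalanced swing

Claude

*Autonomous unpublished manuscript*

### Static torque feedback for harmonic oscillations of the center-of-mass angle

**Abstract.** Koshkin and Jovanovic designed a static torque feedback that sustains oscillations of the Case–Swanson swing. Their theorem for it covers a balanced swing without damping, at angles below 90°. We allow damping, imbalance and all amplitudes below 180°. We assume that the inertia matrix is positive definite and that the swinger's center of mass is closer to the seat than the upper joint is. For any such amplitude and any frequency, we construct a smooth static feedback with an exponentially stable limit cycle. On this cycle the angle of the center of mass is exactly harmonic and the body angle is periodic. For a balanced swing the harmonic angle is the swing angle itself. The cycle attracts every state outside one two-dimensional surface in the four-dimensional state space, and this dimension cannot be lowered. No bounds are imposed on the torque or the body angle.

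**Keywords:** underactuated system, orbital stabilization, limit cycle, static state feedback, time scaling, Acrobot, reaction wheel pendulum

**MSC:** 70Q05, 34C15, 93D15, 93D25

## 1. Introduction

This paper constructs torque controls for the seated swing of Case and Swanson [2], with damping in both joints and an unbalanced swinger. The model is a damped Acrobot. In the balanced case it is a damped reaction wheel pendulum.

Koshkin and Jovanovic [1] posed the problem of inducing regular oscillations in it by static state feedback. Building on [3], their Theorem 1 imposes a limit cycle on a chain of integrators. Their Theorem 2 transfers the cycle to the swing by feedback linearization. This requires zero damping in the upper joint, zero imbalance, and a swing angle that stays below 90°. The resulting oscillation is anharmonic. They treat damping and imbalance by approximations and simulations, some of which show beats.

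We meet the following *design criteria* for arbitrary viscous damping, provided that the inertia is nondegenerate and the center of mass is closer to the seat than the upper joint is.

1. The angle of the center of mass with the vertical approaches a harmonic oscillation of any prescribed frequency and any prescribed amplitude below 180°.
2. The body angle approaches a periodic function with the same period.
3. Convergence is exponential and holds for all initial states outside a surface of codimension two.

Other approaches to orbital stabilization give different guarantees. Virtual constraints with transverse linearization [4, 5] stabilize a chosen orbit locally. The immersion and invariance designs of [6, 7] produce a family of orbits, and the initial state decides which one is reached. For a frictionless Acrobot, [8] proves energy injection on large regions and regulates the energy approximately by switching. The recent swing-up along normal modes in [9] uses motors in both joints and cancels friction. We know of no earlier result that meets the three criteria with friction in the unactuated joint, even for the balanced swing.

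We keep the oscillator of [1] but run it on a clock whose rate depends on the state. The clock rate then controls the two remaining state variables. Time scaling as an additional control is known from biped walking [10], where the virtual time is a state of the controller. Here the phase is read from the mechanical state, so the feedback stays static. We also use the momentum normal form of [11, 12] and a small gain argument in the spirit of [13].

Section 2 introduces the model, states the main theorem and finds the target motions. Section 3 extends the limit cycle construction of [1] to adjustable clocks. Section 4 gives a formula for the clock when momentum dominates damping, which includes all balanced and all undamped swings. Section 5 treats the remaining case, and Section 6 discusses limitations.

## 2. Playground swing: equations of motion and target motions

### 2.1. Case–Swanson model

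Let $\phi$ be the angle of the swing axis with the vertical and $\theta$ the angle of the body with the axis. Both are real variables, so full turns are counted and the state space is $\mathbb R^4$. As in [1], $M$ is the total mass, $l_1$ the length of the axis, $I_1=Ml_1^2$, $I_2$ the moment of inertia of the body, and $N$ the imbalance. Put
$$
b=Nl_1,\qquad m(\theta)=I_1+I_2+2b\cos\theta,\qquad n(\theta)=I_2+b\cos\theta .
$$
The Lagrangian is
$$
\mathcal L=\tfrac12m\dot\phi^2+n\dot\phi\dot\theta+\tfrac12I_2\dot\theta^2+Mgl_1\cos\phi+Ng\cos(\phi+\theta).
$$
With damping coefficients $\alpha,\beta\ge0$ and torque $u$, the equations of motion are
$$
\frac{d}{dt}\mathcal L_{\dot\phi}-\mathcal L_\phi+\alpha\dot\phi=0,\qquad
\frac{d}{dt}\mathcal L_{\dot\theta}-\mathcal L_\theta+\beta\dot\theta=u. \tag{1}
$$
Throughout we assume
$$
\Delta:=I_1I_2-b^2>0,\qquad |N|<Ml_1. \tag{2}
$$
The first inequality makes the inertia matrix positive definite. The second says that the distance $|N|/M$ from the seat to the center of mass is less than $l_1$.

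### 2.2. Center of mass as the output

Define $R(\theta)>0$ and $a(\theta)$ by
$$
Re^{ia}=g(Ml_1+Ne^{i\theta}),\qquad |a|\le a_0:=\arcsin\frac{|N|}{Ml_1}<\frac\pi2 .
$$
Then $\chi:=\phi+a(\theta)$ is the angle of the center of mass with the downward vertical, seen from the upper joint. If $N=0$, then $\chi=\phi$.

Following [11, 12], with a damping term added to the momentum, set
$$
\gamma(\theta)=\int_0^\theta\frac nm,\qquad q=\phi+\gamma(\theta),\qquad P=m\dot\phi+n\dot\theta,\qquad p=P+\alpha\phi .
$$
We have $q-\chi=\sigma(\theta)$, where $\sigma=\gamma-a$. Differentiation gives $a'=(I_1n-\Delta)/(I_1m-\Delta)$, and $I_1m-\Delta=|I_1+be^{i\theta}|^2$. Hence
$$
\sigma'=\frac{\Delta\,(I_1+b\cos\theta)}{m\,(I_1m-\Delta)}>0 .
$$
Since $\sigma'$ is periodic, $\sigma$ is a diffeomorphism of $\mathbb R$. Therefore $(q,p,\chi,\dot\chi)$ are global coordinates. The first equation of (1) becomes
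$$
\dot q=\frac Pm=\frac{p-\alpha\chi+\alpha a(\theta)}{m(\theta)},\qquad
\dot p=-R(\theta)\sin\chi,\qquad \theta=\sigma^{-1}(q-\chi). \tag{3}
$$
We write this as $\dot z=F(z,\chi)$ with $z=(q,p)$. The field $F$ is periodic in $q$ and affine in $p$, and $\dot p$ is bounded.

The torque does not enter $\ddot q$, and it enters $\ddot\theta$ with coefficient $m/(mI_2-n^2)>0$. So $\ddot\chi$ can be assigned freely by a smooth, globally defined feedback.

**Theorem 1.** *Assume (2), and let $\alpha,\beta\ge0$, $0<\Phi<\pi$ and $\Omega>0$. There is a smooth feedback $u(\phi,\theta,\dot\phi,\dot\theta)$ on $\mathbb R^4$ with the following properties.*

1. *All closed loop solutions of (1) exist for all $t\ge0$.*
2. *The closed loop has an exponentially orbitally stable cycle of period $2\pi/\Omega$ on which $\chi=\Phi\cos\Omega t$, up to a time shift.*
3. *The basin of this cycle is exactly the complement of the surface $\{\chi=\dot\chi=0\}$.*

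The proof is completed in Section 5.

**Remark 1.** The dimension of the exceptional set is optimal, for a classical topological reason (cf. [14]). Let $E$ be the complement of the basin of an exponentially stable cycle in $\mathbb R^4$, and span the cycle by a smoothly mapped disc. If $E$ had zero two-dimensional Hausdorff measure, almost every translate of the disc would miss $E$. Taking a small translate would contract the cycle within its basin. This is impossible, since the asymptotic phase retracts the basin onto the cycle.

### 2.3. Harmonic motions

We parametrize target motions by the phase $s=\Omega t$. A function $h$ is *antiperiodic* if $h(s+\pi)=-h(s)$. A prime on a function of $s$ denotes $d/ds$.

**Lemma 1.** *For all $\Phi,\Omega>0$, the system $\Omega z'=F(z,\Phi\cos s)$ has a smooth antiperiodic solution $z_*=(q_*,p_*)$.*

*Proof.* On continuous antiperiodic functions, $\mathcal Kh(s)=-\frac12\int_s^{s+\pi}h$ is the antiperiodic antiderivative. Given such a function $q$, put $\chi=\Phi\cos s$, $\theta=\sigma^{-1}(q-\chi)$, and
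$$
p=-\Omega^{-1}\mathcal K(R\sin\chi),\qquad \tilde q=\Omega^{-1}\mathcal K\Big(\frac{p-\alpha\chi+\alpha a}{m}\Big).
$$
Both are antiperiodic, because $\sigma,a$ are odd and $m,R$ are even. The map $q\mapsto\tilde q$ is continuous in the uniform norm, and its whole image is bounded in $C^1$. Schauder's theorem gives a fixed point, which is smooth by the differential equation. ∎

For a strongly unbalanced swing, one cannot in general prescribe the axis angle in place of $\chi$.

**Proposition 1.** *If $|N|l_1\ge I_2$ and $\Phi\ge\pi/2$, then for all sufficiently large $\Omega$ no periodic motion of (1) has $\phi=\Phi\cos\Omega t$.*

*Proof.* Here $I_2\le|b|<I_1$, so $n$ has zeros and $\gamma'<1/2$. Also $\gamma(2\pi)=\sigma(2\pi)>0$. Hence, between consecutive zeros of $n$, the function $\gamma$ varies by at most some $\gamma_0<\pi$. Fix $\Phi_1\in(\gamma_0/2,\Phi)$.

Since $q$ is periodic, $P$ vanishes at some instant. During the following time $2\pi/\Omega$ we have $|P|\le2\alpha\Phi+2\pi\max R/\Omega$, so $q$ varies by $O(1/\Omega)$. Within this time $\phi$ runs monotonically between $\pm\Phi_1$ with $|\dot\phi|\ge\Omega\sqrt{\Phi^2-\Phi_1^2}$. For large $\Omega$ this gives $n\dot\theta=P-m\dot\phi\ne0$ during that run. Thus $\gamma(\theta)=q-\phi$ varies by at least $2\Phi_1-O(1/\Omega)>\gamma_0$ while $n$ does not vanish, a contradiction. ∎

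## 3. Adjustable clock and imposing a limit cycle

Consider a smooth system
$$
\dot z=F(z,y),\qquad \ddot y=w,\qquad z\in\mathbb R^j. \tag{4}
$$
Assume that $F$ and $F_y$ grow at most polynomially in $z$ for bounded $y$, and that $z(t)$ grows at most polynomially whenever $y(t)$ is bounded. The swing satisfies this with $y=\chi$.

Suppose that $y=\Phi\cos s$ and that the phase advances according to $dt=\lambda(z,s)\,ds$. Then $z$ obeys the *reduced system*
$$
z'=\lambda(z,s)F(z,\Phi\cos s). \tag{5}
$$
We call $\lambda$ a ***stabilizing clock*** if the following hold.

- **(a)** It is smooth, $2\pi$-periodic in $s$, bounded with all its derivatives, and bounded below by a positive constant.
- **(b)** System (5) has a $2\pi$-periodic solution $z_*$ with all Floquet multipliers inside the unit circle, and $\lambda(z_*(s),s)=1/\Omega$.
- **(c)** If a continuous term tending to zero is added to the right side of (5), every solution on a half-line satisfies $z-z_*\to0$.

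**Theorem 2.** *Given a stabilizing clock, there is a smooth feedback $w(z,y,\dot y)$ for which (4) is forward complete and $z=z_*(\Omega t)$, $y=\Phi\cos\Omega t$ is an exponentially orbitally stable cycle. Its basin is the complement of $\{y=\dot y=0\}$.*

*Proof.* We first extend the clock from the circle $(y,\eta)=(\Phi\cos s,-\Phi\sin s)$ to the plane. On the circle write
$$
\lambda=\lambda_e\,(1+\eta B),\qquad \lambda_e=\tfrac12\big(\lambda(z,s)+\lambda(z,-s)\big).
$$
The functions $\log\lambda_e$ and $B$ are smooth, even and periodic in $s$, and bounded with all derivatives. The operator $-(\Phi\sin s)^{-1}\partial_s$ preserves this class. So both are smooth functions of $(z,y)$ for $|y|\le\Phi$, with bounded derivatives. Extend them to all $y$ by Seeley's operator [15], which extends smooth functions across a flat boundary and preserves boundedness of all derivatives.

By (a), $|\eta B|\le x_0$ on the circle for some $x_0<1$. Choose a smooth, positive, nondecreasing function $\ell(x)$ that equals $1+x$ for $|x|\le x_0$, is concave for $x\ge0$, and is constant near $\pm\infty$. Then $\ell-x\ell'>0$. Put
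$$
\Lambda(z,y,\eta)=\lambda_e(z,y)\,\ell\big(\eta B(z,y)\big).
$$
This function equals $\lambda$ on the circle, lies between two positive constants, and satisfies $\partial_\eta(\eta/\Lambda)>0$. Hence $\dot y=\eta/\Lambda$ defines a global smooth coordinate $\eta$ in place of $\dot y$.

Fix $\kappa>0$ and let $w$ be the derivative of $\eta/\Lambda$ along the vector field
$$
\dot z=F(z,y),\qquad \Lambda\dot y=\eta,\qquad \Lambda\dot\eta=-y-\kappa(y^2+\eta^2-\Phi^2)\eta. \tag{6}
$$
Then (6) is the closed loop. In the time $s=\int dt/\Lambda$ it reads
$$
y''+\kappa(y^2+y'^2-\Phi^2)y'+y=0,\qquad z'=\Lambda(z,y,y')F(z,y).
$$

The function $V=y^2+y'^2-\Phi^2$ satisfies $V'=-2\kappa y'^2V$. So $(y,y')$ is bounded, and all solutions are forward complete. By La Salle's principle, every nonzero solution of the oscillator tends to the circle $V=0$. The nontrivial multiplier of this circle is $e^{-2\pi\kappa\Phi^2}<1$. After a shift of $s$, the difference $(y-\Phi\cos s,\ y'+\Phi\sin s)$ therefore decays exponentially.

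By the growth assumptions, $z$ then solves (5) up to a term tending to zero, and (c) gives $z-z_*\to0$. The linearization about the cycle is block triangular, so (b) gives exponential stability. Finally, the set $y=\eta=0$ is invariant. ∎

**Remark 2.** Theorem 1 of [1] is the case of a constant clock and a linear $F$ with a Hurwitz matrix. For the swing a constant clock does not suffice. For example, if $N=0$ it leaves $p-p_*$ constant in (5).

To verify (c) we use a comparison lemma. Write $\bar x=\limsup_{s\to\infty}|x|$ and $\langle h\rangle=\limsup_{s\to\infty}\int_s^{s+2\pi}h$. Differential inequalities are understood almost everywhere.

**Lemma 2.** *Suppose that $\int_{s_1}^{s_2}A\le C_0-c_0(s_2-s_1)$ for all $s_1\le s_2$, with $c_0>0$. If $x,h\ge0$, $x$ is locally absolutely continuous, and*
$$
x'\le A\tanh x+h,\qquad \langle h\rangle\le c_0,
$$
*then $\bar x\le C_1\langle h\rangle$, where $C_1$ depends only on $C_0,c_0$. With $x$ in place of $\tanh x$, the same holds without the restriction on $\langle h\rangle$.*

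*Proof.* The linear statement follows from variation of constants. For the other, put $X=\sinh x$. Since $\cosh x\le1+X$, we get $X'\le(A+h)X+h$. For large $s_1$ we have $\int_{s_1}^{s_2}h\le2c_0+\frac12c_0(s_2-s_1)$, so the linear statement applies to $X$. ∎

## 4. Clock control: pausing at the lowest point

Let $z_*$ be any $2\pi$-periodic solution of $\Omega z'=F(z,\Phi\cos s)$ for the swing, with $0<\Phi<\pi$. Values along it carry a star. Put
$$
\xi=q-q_*(s),\qquad \zeta=p-p_*(s),\qquad \tau(s)=-p_*'(s)=\Omega^{-1}R_*\sin(\Phi\cos s).
$$
The center of mass passes below the upper joint at $s_\pm=\mp\pi/2$, where $p_*$ has its maximum and its minimum. In this section we assume
$$
\pm p_*(s_\pm)>\alpha a_0. \tag{7}
$$

The design rests on two observations. The sign of $\dot p$ is fixed by the phase, so changing the clock rate corrects $p$. Near $\chi=0$ the momentum $p$ is almost constant, so a pause there moves $q$ almost alone. By (7), the two passages move $q$ in opposite directions.

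Fix a smooth function $0\le\rho\le1$ supported in $[-1,1]$ with $\int\rho=1$. For small $\delta>0$ let $\rho_\pm(s)=\rho((s-s_\pm)/\delta)$, extended $2\pi$-periodically, and set
$$
L=\delta^{-3/2},\qquad D(x)=\frac{L\tanh x}{1+e^{-Lx}} .
$$
The clock is
$$
\lambda=\frac{R_*}{\Omega R}\,(1+v_0+v_++v_-),\qquad v_0=\tfrac12\sin(\Phi\cos s)\tanh\zeta,\qquad v_\pm=\rho_\pm D(\mp\xi), \tag{8}
$$
where $R$ is evaluated at $\theta=\sigma^{-1}(q-\Phi\cos s)$.

**Theorem 3.** *Under (2) and (7), formula (8) is a stabilizing clock for the output $y=\chi$ for all sufficiently small $\delta$.*

*Proof.* Below, $C$ and $c$ denote positive constants independent of $\delta$ and of the solution. The function $D(x)$ has the sign of $x$, and
$$
D\ge-1/e,\qquad |D(x)|\le L\tanh|x|,\qquad D(x)\ge\tfrac L2\tanh x\quad(x\ge0).
$$
The supports of $\rho_\pm$ are disjoint, so $1+v_0+v_++v_-\ge\frac12-\frac1e>0$. Property (a) follows. Also $\lambda=1/\Omega$ on $z_*$.

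Put $f=R_*P/(\Omega Rm)$. The perturbed reduced system is
$$
\zeta'=-\tau(v_0+v_++v_-)+o(1),\qquad \xi'=f-f_*+fv_0+f(v_++v_-)+o(1).
$$

*The momentum error.* We have
$$
|\zeta|'\le-\tfrac12\tau\sin(\Phi\cos s)\tanh|\zeta|+L|\tau|(\rho_++\rho_-)\tanh|\xi|+o(1). \tag{9}
$$
The coefficient of $\tanh|\zeta|$ is periodic, has negative mean and does not depend on $\delta$. On the supports of $\rho_\pm$ we have $|\tau|\le C\delta$. So the coefficient of $\tanh|\xi|$ integrates over a period to at most $CL\delta^2=C\delta^{1/2}$. Lemma 2 gives
$$
\bar\zeta\le C\delta^{1/2}\min(1,\bar\xi). \tag{10}
$$

*The position error.* By (3), (7) and (10), for small $\delta$ and large $s$ we have $|\zeta|\le1$, and $\pm f\ge c$ on the support of $\rho_\pm$, whatever the value of $q$. Thus both terms $fv_\pm$ push $\xi$ towards zero. Since $f$ is periodic in $q$ and affine in $p$,
$$
|f-f_*|+|fv_0|\le C(\tanh|\xi|+|\zeta|).
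$$
Consequently each of the functions $x=\max(\mp\xi,0)$ satisfies
$$
x'\le(C-cL\rho_\pm)\tanh x+C|\zeta|+o(1). \tag{11}
$$
The coefficient is at most $C$. Its integral over a period is $2\pi C-c\delta^{-1/2}$, which is below $-2\pi$ for small $\delta$. So Lemma 2 applies with constants independent of $\delta$, and $\bar\xi\le C\bar\zeta$. Together with (10), this forces $\bar\xi=\bar\zeta=0$ for small $\delta$. This proves (c).

*The multipliers.* Since $D'(0)=L/2$, complex solutions of the linearized system satisfy (9) with $\tanh$ replaced by the identity and without the $o(1)$ term. They also satisfy
$$
|\xi|'\le\big(C-cL(\rho_++\rho_-)\big)|\xi|+C|\zeta|.
$$
Suppose a multiplier has modulus $e^{2\pi\mu}$ with $\mu\ge0$. Multiply its Floquet solution by $e^{-\mu s}$. The result is bounded, does not tend to zero, and satisfies the same inequalities. The linear part of Lemma 2 gives $\bar\zeta\le C\delta^{1/2}\bar\xi$ and $\bar\xi\le C\bar\zeta$, a contradiction for small $\delta$. This proves (b). ∎

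**Remark 3.** For the motion of Lemma 1, $\pm p_*(s_\pm)=\frac12\int_{-\pi/2}^{\pi/2}\tau$. Hence (7) holds whenever
$$
\alpha\,\Omega\,\arcsin\frac{|N|}{Ml_1}<g\,(Ml_1-|N|)\int_0^{\pi/2}\sin(\Phi\cos s)\,ds. \tag{12}
$$
This is automatic if $N=0$ or $\alpha=0$. The unbalanced simulation that shows beats in [1] has $M=71$, $l_1=2.5$, $N=32$, $\alpha=100$ and $\Omega=1.75$. For these values (12) holds at all amplitudes between 1.5° and 180°.

**Remark 4.** For a balanced swing, $p_*$ and $q_*$ are obtained from (3) by two integrations. A constant may be added to $q_*$ without affecting (7), so the middle body angle can also be prescribed.

## 5. Damping dominated motions: pausing at the highest point

It remains to treat an antiperiodic motion for which (7) fails, that is,
$$
|p_*(s)|\le\alpha a_0\quad\text{for all }s. \tag{13}
$$
In particular $\alpha>0$. A pause at $\chi=0$ may now move $q$ the wrong way. A pause at $\chi=\pm\pi$ has a definite effect, because there $\pm P\le-\alpha(\pi-2a_0)<0$ when $p=p_*$.

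To use such pauses we define the output $y$ implicitly by $\chi=k(z,y)$. We call $k$ *admissible* if $k_y\ge\frac12$, the difference $k-y$ is bounded with all derivatives, and $k=y$ both for $y$ near $0$ and along the target motion. Then $(z,y,\dot y)$ are global coordinates, and the swing has the form (4) with the field $F(z,k(z,y))$. The growth assumptions hold, and $\{y=\dot y=0\}=\{\chi=\dot\chi=0\}$.

### 5.1. Local stabilization

**Lemma 3.** *Under (2) and (13), there are an admissible $k_1$ and a clock $\lambda_1$ satisfying (a), equal to $1/\Omega$ on the target, for which the reduced system has the form*
$$
\zeta'=-\tau v_0,\qquad \xi'=A(s)\xi+O(\xi^2+|\zeta|),\qquad \int_0^{2\pi}A<0. \tag{14}
$$
*Moreover, $|\xi'|\le C(\tanh|\xi|+|\zeta|)$ for $|\zeta|\le1$, and $k_1=y$ for $y$ outside a compact subinterval of $(0,\Phi)$.*

*Proof.* For any admissible $k_1$ with the last property, put
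$$
\lambda_1=\frac{R_*\sin y}{\Omega R\sin k_1}\,(1+v_0),\qquad y=\Phi\cos s,
$$
with $R$ evaluated at $\sigma^{-1}(q-k_1)$. The ratio of sines equals $1$ near $y=0$. All assertions except $\int A<0$ follow directly from (3).

Let $S(q,p,\chi)=-P/(mR\sin\chi)$, the slope $dq/dp$ in (3). At $\zeta=0$ we have $q'=-\tau S$. So, wherever $\chi_*\ne0$,
$$
A=-\tau\,(S_q+S_\chi\,\partial_qk_1).
$$

*Case 1: $S_\chi$ does not vanish identically on the target.* By antiperiodicity, it is nonzero on a short arc where $0<\chi_*<\Phi$. On the half-cycle $\chi_*>0$ we have $p_*'<0$, so $q_*=Q(p_*)$ for a smooth $Q$. Take a bump function $\psi(p,y)\ge0$ with small support that is positive at a point of this arc and vanishes on the rest of the target outside the arc. Set
$$
k_1=y+\varepsilon\,\psi(p,y)\tanh\frac{K\,(q-Q(p))}{\varepsilon}.
$$
On the target, $k_1=y$ and $\partial_qk_1=K\psi$. Choose the sign and size of $K$ so that $\int A<0$. Then choose $\varepsilon>0$ so small that $k_1$ is admissible.

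*Case 2: $S_\chi=0$ on the target wherever $\chi_*\neq0$.* We show that $k_1=y$ works. Differentiate the identity $P+mRS\sin\chi=0$ with respect to $\theta$ at fixed $q,p$, using $P=p-\alpha q+\alpha\gamma(\theta)$ and $\chi=q-\sigma(\theta)$. On the target this gives
$$
\frac{\alpha n}{m}=WS,\qquad W:=mR\,\sigma'\cos\chi-\frac{d(mR)}{d\theta}\sin\chi. \tag{15}
$$
At $\chi=0$ we have $W>0$. Hence $S$ extends to a smooth periodic function along the target, and $P=0$ at $s=\pm\pi/2$. The chain rule gives
$$
S'=S_qq_*'+S_pp_*'=AS+\frac1{\Omega m}.
$$
Thus $S'>0$ at every zero of $S$, so the periodic function $S$ has no zeros. It follows that $\int A=-\int(\Omega mS)^{-1}$, and it suffices to show $S>0$.

Suppose $S<0$. Then $P>0$ for $|s|<\pi/2$, so $q$ increases and $p$ decreases on this interval. At its two ends,
$$
q=\sigma(\theta),\qquad p=-\alpha a(\theta),\qquad n(\theta)<0,
$$
the last by (15). Hence both $\theta$ and $a(\theta)$ are larger at the right end than at the left. But $a'=n/m-\sigma'<0$ wherever $n\le0$. So the two end values of $\theta$ lie in different components of $\{n<0\}$, and $\theta$ passes through a maximum point of $n$.

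At that instant $n>0$ and $\sin\theta=0$, so $a=0$ and $d(mR)/d\theta=0$. Since $P>0$, condition (13) gives
$$
0<\chi=\phi<p/\alpha\le a_0<\pi/2 .
$$
Therefore $W>0$, and (15) gives $S>0$, a contradiction. ∎

### 5.2. Global correction

Let $s^+=0$ and $s^-=\pi$ be the turning phases. Put $x^\pm=\pm(q-q_*(s^\pm))$ and $\rho^\pm(s)=\rho((s-s^\pm)/\delta)$, extended periodically. Choose smooth nondecreasing functions $H$ and $H_\delta$ such that

- $H=0$ on $(-\infty,1]$ and $H=1$ on $[2,\infty)$;
- $H_\delta=0$ on $(-\infty,\Phi\cos2\delta]$ and $H_\delta=1$ on $[\Phi\cos\delta,\infty)$.

For $d>0$ and $L=\delta^{-3/2}$ define
$$
\begin{aligned}
k&=k_1+(\pi-\Phi)\big[H_\delta(y)H(x^+/d)-H_\delta(-y)H(x^-/d)\big],\\
\lambda&=\lambda_1+L\rho^+H\big(x^+/(2d)\big)+L\rho^-H\big(x^-/(2d)\big).
\end{aligned}\tag{16}
$$
When $q$ is too far off at a turning phase, the first formula lifts the center of mass to the top and the second makes it pause there.

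**Theorem 4.** *Assume (2), and let $z_*$ be an antiperiodic motion satisfying (13). If $d$ is sufficiently small, and $\delta$ is sufficiently small depending on $d$, then $k$ is admissible and $\lambda$ is a stabilizing clock for it.*

*Proof.* Constants are now independent of both $d$ and $\delta$. Let $\mathbf 1(s)$ be the periodic indicator of the windows $|s-s^\pm|\le2\delta$. In these windows, $x^\pm$ differs from $\pm\xi$ by at most $C\delta$, which we take below $d/2$.

So in the reduced system the corrections in (16) vanish outside the windows, and also whenever $|\xi|<d/2$. They decrease neither $k_y$ nor $\lambda$. This gives admissibility and (a). Property (b) follows from (14), whose linearization is triangular with both multipliers in $(0,1)$.

We prove (c). Where the pause term with $\rho^\pm$ is nonzero,
$$
\pi-C\delta^2\le\pm k\le\pi. \tag{17}
$$
Its contribution to $p'$ is therefore $O(L\delta^2)=O(1)$. It follows that $\zeta'=-\tau v_0+O(\mathbf 1)+o(1)$, and Lemma 2 gives $\bar\zeta\le C\delta$.

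By (13) and (17), for large $s$ and wherever this pause term is nonzero,
$$
\pm P\le-\alpha(\pi-2a_0)+C\delta\le-c,\qquad \pm\xi>0 .
$$
So the pauses always push $\xi$ towards zero. They contribute speed at least $cL\rho^\pm$ when $\pm\xi\ge5d$. The remaining part of $\xi'$ is bounded by $C$ in the windows and obeys Lemma 3 outside them. Hence each of the functions $x=\max(\pm\xi-5d,0)$ satisfies
$$
x'\le(C-cL\rho^\pm)\tanh x+C(d+|\zeta|+\mathbf 1)+o(1).
$$
As for (11), Lemma 2 yields $\bar\xi\le C(d+\delta)$.

Now use (14), and again the fact that the pauses never increase $|\xi|$. For large $s$,
$$
|\xi|'\le\big(A+C(d+\delta)\big)|\xi|+C(|\zeta|+\mathbf 1)+o(1). \tag{18}
$$
Fix $d$ so small that, for $\delta\le d$, the mean of the coefficient of $|\xi|$ is at most half the negative mean of $A$. Lemma 2 then gives $\bar\xi\le C\delta$.

Finally, take $\delta$ so small that $C\delta<d/2$. From some time on, the corrections in (16) vanish along the solution, so the terms with $\mathbf 1$ can be dropped. The equation for $\zeta$ then gives $\bar\zeta=0$, and (18) gives $\bar\xi=0$. ∎

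*Proof of Theorem 1.* Take the motion from Lemma 1. By antiperiodicity, $\pm p_*(s_\pm)=\max|p_*|$, so it satisfies either (7) or (13). Theorem 3 or Theorem 4 supplies a stabilizing clock. Theorem 2 turns the clock into a smooth feedback for $\ddot y$, and hence for $u$. In both cases $\chi=y=\Phi\cos\Omega t$ on the cycle, and the exceptional set is $\{\chi=\dot\chi=0\}$. ∎

## 6. Conclusions

Under (2), neither damping nor imbalance prevents regular swinging by static torque feedback. The center-of-mass angle can be given any frequency and any amplitude below 180°, with an exceptional set of the least possible dimension. The hanging rest state belongs to that set, so a swing exactly at rest needs a small initial push.

### 6.1. Control effort

We have not estimated the torque or the length of the transient, and the thresholds on $\delta$ and $d$ are not computed. The control of Section 5 may lift the center of mass to the top during the transient. It is needed only when (12) fails, and a gentler control for that range would be useful.

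### 6.2. Human swinging

The body angle is periodic on the cycle, but its range can be large away from resonance. For a balanced swing this is unavoidable, since by (3) the swing angle determines the periodic body angle up to a constant. Finding the largest basin under limits on the body angle and the torque remains open.
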